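# A Short Proof that Constructive Group Bribery is NP-complete for $t=1$ and Unbounded $s$

Claude

*Autonomous unpublished manuscript*

## Abstract

In constructive group bribery, an attacker pays individuals to change their opinions so that a given target set becomes socially qualified. For consent rules with $t=1$, this problem is known to be NP-complete when the quota $s\ge 2$ is part of the input. Junker showed that it stays hard when every target lacks one qualification and only three individuals can supply it.

We give a simpler proof. The individuals are the vertices and edges of a graph, each edge is disqualified by its two endpoints, and the rule tolerates one disqualification. Bribing a set of individuals can then succeed exactly if its vertices form a vertex cover. The argument improves Junker's three individuals to two, which answers his question about the parameter value $s^*=1$.

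## Kurzzusammenfassung

Wir geben einen kurzen Beweis dafür, dass *constructive group bribery* für die *consent rule* mit $t=1$ NP-vollständig ist, wenn die Quote $s\ge2$ zur Eingabe gehört. Die Reduktion geht von Vertex Cover aus und klärt auch den von Junker offengelassenen Fall $s^*=1$.

## 1 Introduction

Suppose that the members of an association have to decide who among them may speak on its behalf. Each member judges every member, and a fixed rule turns these judgements into a list of names. This is an instance of group identification [8], and the members on the list are called *socially qualified*.

We consider the consent rules of Samet and Schmeidler [9], which depend on two quotas $s$ and $t$. For $t=1$, an individual makes the list if they support themselves and have at least $s$ supporters in total.

### 1.1 Manipulative Attacks

An attacker with a limited budget may try to get certain *targets* onto the list by buying opinions. Junker's report [5] surveys this and many other attacks and adds several results. We take as its main theorem the result that heads its conclusion, namely Theorem 1 together with its refinement, Corollary 1:

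> For $t=1$ and $s\ge2$, constructive group bribery is NP-complete, with or without prices, even if $s^*=2$.

Here $s$ belongs to the input (see Section 4.1). The parameter $s^*$ measures by how much the number of individuals who could be bribed to support a target exceeds the number that the target still needs.

We prove this statement in full, and for every fixed $s^*\ge1$. The only outside result that our proofs use is the NP-completeness of Vertex Cover [7].

### 1.2 Related Work

Computational work on attacks in group identification began with Yang and Dimitrov [10]. Erdélyi et al. [2, Theorem 2] proved that constructive bribery is hard for $t\ge2$, and they already used Vertex Cover for that case. For $t=1$, we know of two earlier proofs.

Boehmer et al. [1, Theorem 5] reduce from Independent Set with quota $s=k+2$, where $k$ is the size of the set sought. Their reduction also gives W[1]-hardness with respect to the budget plus $s$, which ours does not. However, with such a small quota, a target who falls short is disqualified by nearly everyone, so nearly every bribe affects that target. The reduction gives no constant bound on $s^*$.

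The closest work is Junker's proof [5, Section 5.1.1]. It starts from Restricted Exact Cover by 3-sets, whose hardness needs a further reduction due to Gonzalez [4]. It uses both regularity conditions of that problem. Each element lies in three sets, which determines the quota. Each set has three elements, which makes the budget tight. A counting argument then rules out bribing a target, and tightness shows that the resulting cover is exact.

We keep Junker's idea of leaving every target one qualification short. The view of bribery as a covering problem appears in [1, Section 4.1], and representing vertices and edges by individuals is a standard device. What we add is the observation that, for $n$ individuals and quota $n-1$, an arbitrary graph already is a suitable instance. The restricted source problem, the tight budget, the exclusion of unwanted bribes and the passage to an exact cover all disappear.

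Later work treats other rules, other forms of control and microbribery [3, 6]. We are not aware of an earlier treatment of $s^*=1$, which is posed as a question in [5, Section 9].

### 1.3 Organisation

Sections 2 to 4 fix the notation, the rule and the problems. Section 5 contains the reduction, followed by its consequences for $s^*$ and for destructive bribery. Section 6 concludes.

## 2 Basic Notation

We follow the notation of [5]. A *binary profile* over a set $N$ of $n$ individuals is a map $\varphi:N\times N\to\{-1,1\}$. The individual $a$ *qualifies* $b$ if $\varphi(a,b)=1$ and *disqualifies* $b$ otherwise. For $x\in\{-1,1\}$, we put
$$N^x_\varphi(b)=\{a\in N:\varphi(a,b)=x\}.$$

## 3 Social Rules

### 3.1 Definitions

**Consent rules $f^{(s,t)}$:** Let $s$ and $t$ be positive integers with $s+t\le n+2$. The set $f^{(s,t)}(N,\varphi)$ of socially qualified individuals consists of

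- all $a$ with $\varphi(a,a)=1$ and $|N^1_\varphi(a)|\ge s$, and
- all $a$ with $\varphi(a,a)=-1$ and $|N^{-1}_\varphi(a)|<t$.

Everyone else is *socially disqualified*. For $t=1$, the second case cannot occur, because there $a\in N^{-1}_\varphi(a)$. Hence
$$a\in f^{(s,1)}(N,\varphi)\iff \varphi(a,a)=1\ \text{ and }\ |N^{-1}_\varphi(a)|\le n-s. \tag{1}$$

### 3.2 Example

**Example 1** Let $N=\{u,v,w,e,e'\}$. Suppose that $u$ and $v$ disqualify $e$, that $v$ and $w$ disqualify $e'$, and that all other entries of $\varphi$ are $1$. The rule $f^{(4,1)}$ tolerates one disqualification, so $f^{(4,1)}(N,\varphi)=\{u,v,w\}$. If $v$ switches to qualifying everyone, both $e$ and $e'$ become socially qualified. This mirrors the fact that $v$ covers both edges of the path $u,v,w$.

## 4 Problem Definitions

**$f^{(s,t)}$-Constructive Group Bribery (CGB)**

**Given:** A set $N$, a profile $\varphi$ over $N$, the quotas, a target set $A^+\subseteq N$, and a positive integer $\ell$.

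**Question:** Are there a set $U\subseteq N$ with $|U|\le\ell$ and a profile $\varphi'$ such that $\varphi'(a,\cdot)=\varphi(a,\cdot)$ for all $a\notin U$ and $A^+\subseteq f^{(s,t)}(N,\varphi')$?

We call such a pair $(U,\varphi')$ a *successful bribery*. In *priced* CGB, every individual has a positive integer price, and $\ell$ bounds the total price of $U$. In *Destructive Group Bribery* (DGB), priced or not, the target set is called $A^-$, and all its members must end up socially disqualified.

**Vertex Cover**

**Given:** A simple undirected graph $G=(V,E)$ and a positive integer $k$.

**Question:** Is there a set of at most $k$ vertices that contains an endpoint of every edge?

Karp [7] proved that Vertex Cover is NP-complete. We may assume $E\neq\emptyset$, since the answer is trivially yes otherwise.

### 4.1 Some remarks on quotas and problem instances

Theorem 1 of [5] is worded "for all $s\ge2$". This means that $s$ is part of the input, and in both earlier reductions $s$ grows with the instance. For each constant $s$ and $t=1$, the problem is solvable in polynomial time [2, Theorem 1; 5, Theorem 2], so hardness for a fixed $s$ would imply $\mathrm P=\mathrm{NP}$.

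As in [5], we consider only instances in which the attacker's goal does not already hold. All our bribery problems are in NP, since a pair $(U,\varphi')$ can be checked in polynomial time. Hardness of an unpriced problem passes to its priced version by setting all prices to $1$.

## 5 Binary profiles

### 5.1 Constructive group bribery

#### 5.1.1 Constructive group bribery with $s=n-1$ and $t=1$ is NP-complete

**Theorem 1** *For $t=1$, with $s\ge2$ part of the input, $f^{(s,t)}$-CGB and priced $f^{(s,t)}$-CGB are NP-complete. This holds even if $s=n-1$.*

***Proof*** Let $(G,k)$ be an instance of Vertex Cover with $G=(V,E)$. Take the disjoint union $N=V\cup E$ as the set of individuals. Each edge is disqualified by its two endpoints, and all other entries of $\varphi$ are $1$. Set $A^+=E$, $\ell=k$ and $s=n-1\ge2$. By (1), an individual is socially qualified exactly if they qualify themselves and at most one individual disqualifies them.

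($\Rightarrow$) Given a vertex cover of size at most $k$, bribe its members to qualify everyone. Every edge still qualifies itself and keeps at most one disqualification, so the bribery is successful.

($\Leftarrow$) An edge with no bribed endpoint keeps two disqualifications. Hence the at most $k$ vertices bribed in a successful bribery form a vertex cover. ∎

Adding isolated vertices to $G$ raises $s$ without changing the answer. The theorem therefore also holds with any other constant lower bound on $s$.

#### 5.1.2 Parameterized Complexity

Junker [5, Section 5.1.2] defines his parameter for instances with $t=1$ in which all targets qualify themselves. For $a\in A^+$, let
$$s^{\text{missing}}(a)=\max\bigl(0,\,s-|N^1_\varphi(a)|\bigr),\qquad s^{\text{choices}}(a)=|N^{-1}_\varphi(a)|,$$
and let
$$s^*=\max_{a\in A^+}\bigl(s^{\text{choices}}(a)-s^{\text{missing}}(a)\bigr).$$

In the proof of Theorem 1, every target misses one qualification and has two choices. Thus the problem is already hard for $s^*=1$. Padding yields each larger value, and the case $d=2$ below is Junker's Corollary 1.

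**Corollary 1** *Fix an integer $d\ge1$. For $t=1$, with $s\ge2$ part of the input, CGB and priced CGB are NP-complete on instances with $s^*=d$. This holds even if $s^{\text{missing}}(a)=1$ and $s^{\text{choices}}(a)=d+1$ for all $a\in A^+$.*

***Proof*** In the construction above, give each edge $e$ its own $d-1$ new individuals, who disqualify $e$. All other new entries of $\varphi$ are $1$. With $n\ge d+2$ denoting the new number of individuals, set $s=n-d\ge2$. Every edge has $d+1$ disqualifications and hence $s-1$ qualifications, so the parameters are as claimed.

($\Rightarrow$) Bribing a vertex cover to qualify everyone supplies each edge with its missing qualification.

($\Leftarrow$) For each edge, a successful bribery includes an endpoint or one of the new individuals of that edge. Replace every bribed new individual by an endpoint of their edge, and discard the bribed edges. The result is a vertex cover of size at most $k$. ∎

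This completes the proof of the statement in Section 1.1. We add that the bound $d\ge1$ is best possible unless $\mathrm P=\mathrm{NP}$.

**Observation 1** *Let $t=1$. If all targets qualify themselves and at least one is socially disqualified, then $s^*=n-s$. On such instances with $s^*\le0$, CGB and priced CGB are solvable in polynomial time.*

***Proof*** A target $a$ with $q$ qualifications satisfies
$$s^{\text{choices}}(a)-s^{\text{missing}}(a)=n-\max(q,s).$$
Since $q<s$ for some target, the maximum over all targets is $n-s$.

If $s^*<0$, then (1) shows that nobody can be socially qualified, so the answer is no. If $s^*=0$, the attacker must bribe everyone who disqualifies some target. Making these individuals qualify everyone also suffices, so we only have to compare their total price with $\ell$. ∎

### 5.2 Destructive group bribery

The destructive case follows by the sign reversal of Erdélyi et al. [2, Lemma 1], which we verify below for the case needed. Consider DGB instances with $s=1$ in which all targets disqualify themselves. Junker's parameter $t^*$ is defined like $s^*$, with $t$ in place of $s$, with $A^-$ in place of $A^+$, and with $N^1_\varphi$ and $N^{-1}_\varphi$ exchanged.

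**Corollary 2** *For $s=1$, with $t\ge2$ part of the input, DGB and priced DGB are NP-complete for every fixed $t^*\ge1$. They are solvable in polynomial time for $t^*\le0$.*

***Proof*** For any profile $\psi$, both $a\notin f^{(1,t)}(N,\psi)$ and $a\in f^{(t,1)}(N,-\psi)$ say that $\psi(a,a)=-1$ and $|N^{-1}_\psi(a)|\ge t$. Negating the profile and exchanging the quotas therefore translates DGB instances into equivalent CGB instances and back. The targets, prices and budget stay the same, and $t^*$ becomes $s^*$. Now apply Corollary 1 and Observation 1. ∎

## 6 Conclusion

With $t=1$ and $s=n-1$, a target with two opponents requires that one of them be bribed, just as an edge requires that one of its endpoints be chosen. This correspondence alone proves that constructive group bribery is NP-hard when $s$ is part of the input. It also locates the boundary for Junker's parameter: the problem is in P for $s^*\le0$ and NP-complete for each fixed $s^*\ge1$.

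Junker [5, Section 9] also proposes analogous parameters for control by adding or deleting individuals. Future work could determine where the corresponding boundaries lie.
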